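\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\def\phi{\varphi}
\def\P{\mathbb P}
\def\eps{\varepsilon}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{nt}{Notation}

\begin{document}

\centerline{\bf The Best Possible Efficiency of Exponentiality Tests}
\centerline{\bf Based on Ratios of Observations}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The ratio of two independent copies of an exponential variable has the Fisher law $F_{(2,2)}$. Nikitin and Volkova based two exponentiality tests on this property and found their local Bahadur efficiencies. We find the largest exact Bahadur slope that the property allows, and construct one statistic which attains it against every continuous alternative. The corresponding local efficiency is given by an explicit formula. For the Weibull, Gamma and mixture alternatives it equals $0.903$, $0.972$ and $0.959$, against the earlier values $0.825$, $0.915$ and $0.821$. Simple chi-square type statistics come arbitrarily close to these bounds. With a ratio of three observations, the same construction is consistent and fully efficient against all continuous alternatives. We also describe the regular alternatives for which two observations suffice.
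\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations whose distribution function (df) $G$ belongs to the class $\cal C$ of continuous df's on $(0,\infty)$. The hypothesis $H_0$ says that $G$ is exponential with unknown scale. We identify laws with their df's, write $P$ for the standard exponential law, and put
$$
H_G(t)=\P_G(X_1/X_2<t),\qquad H_n(t)=\frac1{n(n-1)}\sum_{i\ne j}{\bf 1}\{X_i/X_j<t\},\qquad t>0 .
$$

Many tests of $H_0$ start from a distributional identity; see the survey \cite{Survey} and the comparison of efficiencies in \cite{CMO}. The following one was used by Noughabi and Arghami \cite{NA}:

{\it Under $H_0$ the ratio $X_1/X_2$ has the Fisher df $H_P(t)=t/(1+t)$.}

\noindent It is not a characterization, as Kotlarski \cite{Kot62} showed. Nevertheless, Nikitin and Volkova \cite{NV} found that the statistics
$$
W_n=\int_0^\infty (H_P(t)-H_n(t))\mu e^{-\mu t}dt,\qquad D_n=\|H_P-H_n\|_\infty
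$$
have local Bahadur efficiency (BE) between $0.79$ and $0.93$ against four common alternatives (with $\mu=2$). They obtained the leading terms of the large deviation functions at zero. They also showed that each statistic is locally optimal in essentially one direction.

This leaves open how much of the missing efficiency is due to the choice of statistic and how much to the property itself. Our aim is to answer this question. Let $K(Q)=\int\ln(dQ/dP)\,dQ$, with $K(Q)=\infty$ unless $Q\ll P$. The Kullback--Leibler distance $KL(G)$ from $G$ to $H_0$ is the infimum of $K$ over the rescalings of $G$. We introduce the quantity
\begin{equation}\label{J}
J(G)=\inf\{K(Q):\ Q\in{\cal C},\ H_Q=H_G\}\le KL(G)
\end{equation}
and the scale-invariant statistic
\begin{equation}\label{S}
S_n=\inf_{Q\in\cal C}\Big\{K(Q)+\sqrt{\ln n}\,\|H_n-H_Q\|_\infty\Big\},
\end{equation}
whose large values are significant.

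In Section 2 we find the large deviation function of $S_n$ at all levels and show that its exact slope is $2J(G)$ for every $G\in\cal C$. Under Bahadur's usual conditions, no statistic whose limit depends only on the law of the ratio has a larger slope. The main results are Theorems \ref{local} and \ref{formula}, which evaluate $J$ near $H_0$. If a regular alternative $G_\theta$ has score with Laguerre coefficients $a_1,a_2,\dots$, and $\Delta(w)=\sum_k a_k(w^{k-1}-(1-w)^{k-1})$, then
$$
\lim_{\theta\to0}\frac{2J(G_\theta)}{\theta^2}=\frac1{2\pi}\int_{-\pi/3}^{\pi/3}|\Delta(e^{i\phi})|^2d\phi-\frac1{4\pi}\int_{-\sqrt3/2}^{\sqrt3/2}|\Delta(\tfrac12+i\tau)|^2d\tau .
$$
Section 3 gives easily computed statistics which approach this bound. Section 4 shows that the loss disappears when a third observation enters the ratio. Local optimality is treated in Section 5.

Several of our tools have a history. Optimal tests built from a discretized or smoothed empirical entropy are due to Tusn\'ady \cite{Tus} and to Zeitouni and Gutman \cite{ZG}, and (\ref{S}) adapts their idea to $H_n$. For the best slope among unrestricted tests see \cite{Bah} and, in great generality, \cite{DS}. Multiplying a Mellin transform by a unimodular factor is the idea behind the examples in \cite{Kot62}, and projection of scores is standard in semiparametric theory \cite{BKRW}. The unitary map in Lemma \ref{split} is a form of the Meixner--Pollaczek transform, see e.g.\ \cite{Cas}. As far as we know, the sharp bound for the ratio property and its evaluation are new.

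\section{Entropy type statistic $S_n$}

\subsection{Limiting properties of $S_n$}

We use standard facts on relative entropy \cite{DZ}. The function $K$ is convex, and the sets $\{K\le a\}$ are weakly compact. By P\'olya's theorem they are then compact in the uniform metric. Pinsker's inequality bounds the total variation norm of $Q-P$ by $\sqrt{2K(Q)}$. Finally,
\begin{equation}\label{ent}
\int\zeta\,dQ\le K(Q)+\ln\int e^{\zeta}dP,\qquad
nK(Q)\ge \P_Q(E)\ln\frac1{\P_P(E)}-\ln2
\end{equation}
for functions $\zeta$ bounded below and events $E$ depending on $n$ observations. In particular, for such events $E_n$,
\begin{equation}\label{stein}
\P_Q(E_n)\to1\quad\Longrightarrow\quad\liminf n^{-1}\ln\P_P(E_n)\ge-K(Q).
\end{equation}

Let $F_n$ be the empirical df. For any laws $Q,Q'$ on $(0,\infty)$,
\begin{equation}\label{lip}
\|H_Q-H_{Q'}\|_\infty\le2\|Q-Q'\|_\infty,\qquad\|H_n-H_{F_n}\|_\infty\le1/n .
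\end{equation}
The first bound holds because the sections of $\{x<ty\}$ are intervals with an end at $0$ or $\infty$. The second follows by counting the diagonal terms. The statistic $S_n$ is measurable, being an infimum of continuous functions of the sample.

\begin{lem}\label{lln}
For every $G\in\cal C$ we have $S_n\to J(G)$ almost surely under $G$. If $J(G)<\infty$, the infimum in (\ref{J}) is attained.
\end{lem}

\begin{proof}
The quantity $J_\lambda=\inf_Q\{K(Q)+\lambda\|H_G-H_Q\|_\infty\}$ increases with $\lambda$ to a limit $a\le J(G)$. If $a<\infty$, choose $Q_j$ with $K(Q_j)+j\|H_G-H_{Q_j}\|_\infty\le a+1/j$. A uniform limit point $Q$ of this sequence has $H_Q=H_G$ and $K(Q)\le a$. Hence $a=J(G)$ in all cases, and a finite infimum is attained. Finally,
$$
|S_n-J_{\sqrt{\ln n}}|\le\sqrt{\ln n}\,\|H_n-H_G\|_\infty\to0\quad\mbox{a.s.}
$$
by (\ref{lip}) and the Dvoretzky--Kiefer--Wolfowitz inequality.
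\end{proof}

\begin{theorem}\label{LD}
For every $a>0$, under $H_0$,
$$
\lim_{n\to\infty}n^{-1}\ln\P(S_n\ge a)=-a .
$$
\end{theorem}

\begin{proof}
We may assume that $G=P$. Split $(0,\infty)$ into $m=\lceil\sqrt n\,\rceil$ intervals of probability $1/m$, with observed relative frequencies $\hat p_j$. Let $dQ_n/dP=m\hat p_j$ on the $j$-th interval, and put $K_n=K(Q_n)$. Each frequency vector has probability at most $e^{-nK_n}$, so
\begin{equation}\label{types}
\P(K_n\ge b)\le(n+1)^me^{-nb}.
\end{equation}
By (\ref{ent}) with one observation, $\|F_n-Q_n\|_\infty\le\max_j\hat p_j\le(K_n+\ln2)/\ln m$. Hence (\ref{lip}) gives
\begin{equation}\label{hist}
\|H_n-H_{Q_n}\|_\infty\le4(K_n+1)/\ln n .
\end{equation}
Thus $S_n\le K_n+4(K_n+1)/\sqrt{\ln n}$, and the upper bound follows from (\ref{types}).

For the lower bound fix $b>a$. By Lemma \ref{lln} and (\ref{stein}), it suffices to find $Q$ with $a<J(Q)\le K(Q)<b$. Write $\widehat Q(u)=\int x^{iu}dQ(x)$. Since $|\widehat Q|^2$ is the characteristic function of $\ln(X_1/X_2)$,
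\begin{equation}\label{mod}
H_Q=H_{Q'}\quad\Longleftrightarrow\quad|\widehat Q|\equiv|\widehat{Q'}| .
\end{equation}
Let $Q^*$ maximize $|\widehat Q(1)|$ on $\{K\le a\}$, and write $\widehat{Q^*}(1)=\rho e^{i\alpha}$. We have $\rho<1$ because $Q^*$ is continuous. Let $Q'$ be $P$ conditioned on $\{\cos(\ln x-\alpha)>\rho\}$. For small $\eps>0$ the law $Q=(1-\eps)Q^*+\eps Q'$ has $K(Q)<b$ and $|\widehat Q(1)|>\rho$. By (\ref{mod}), no law in $\{K\le a\}$ has the ratio df $H_Q$. Hence $J(Q)>a$.
\end{proof}

\subsection{Exact slopes and their upper bound}

The exact slope $c_T(G)$ of a sequence $T_n$ is the limit in $\P_G$-probability of $-2/n$ times the logarithm of its attained level. It never exceeds $2KL(G)$. It is usually found from the following result \cite{Bah}, \cite{Nik}.

\medskip
\noindent{\bf Proposition.} {\it Suppose that a) $T_n\to b_T(G)\in\mathbb R$ in $\P_G$-probability, and b) $n^{-1}\ln\P_{H_0}(T_n\ge a)\to-f_T(a)$ on a neighborhood of $b_T(G)$, where $f_T$ is continuous. Then $c_T(G)=2f_T(b_T(G))$.}

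\begin{defin}
A scale-invariant sequence $T_n$ is of ratio type if under each $Q\in\cal C$ it has a limit in probability $b_T(Q)\in[-\infty,\infty]$ which depends on $Q$ only through $H_Q$.
\end{defin}

This class contains all functionals of $H_n$ that are continuous in the uniform norm, among them $W_n$, $|W_n|$ and $D_n$. It also contains all $U$-statistics of degree 2 with a bounded or nonnegative scale-invariant kernel, and $S_n$ itself.

\begin{theorem}\label{slope}
For every $G\in\cal C$ we have $c_S(G)=2J(G)$. If $T_n$ is of ratio type and satisfies a) and b) at $G$, then $c_T(G)\le c_S(G)$.
\end{theorem}

\begin{proof}
The first claim follows from Lemma \ref{lln} and Theorem \ref{LD}. The cases $J(G)=0$ and $J(G)=\infty$ are covered by the monotonicity of $\P(S_n\ge a)$ in $a$.

Let $H_Q=H_G$, and let $a<b_T(G)$ be close to $b_T(G)$. Then $\P_Q(T_n\ge a)\to1$, so $f_T(a)\le K(Q)$ by (\ref{stein}). Now let $a\uparrow b_T(G)$ and minimize over $Q$.
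\end{proof}

\subsection{Local Bahadur efficiency of $S_n$}

Let $L^2_0$ be the space of centered functions in $L^2(P)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The Laguerre polynomials $L_1=1-x,L_2,\dots$ form an orthonormal basis of it.

\begin{nt}
The class $\cal G$ consists of the families $G_\theta$, defined for small $\theta>0$, with densities $g_\theta(x)=e^{-x}\ell_\theta(x)$ such that:

(R1) $(\ell_\theta-1)/\theta\to s$ in $L^2(P)$ as $\theta\to0$;

(R2) $\ell_\theta$ is positive and continuously differentiable in $x$, and, uniformly in $\theta$, the function $x\ell_\theta'(x)/\ell_\theta(x)$ is bounded above on $(0,\infty)$ and bounded below on each interval $(0,x_0]$.

We call $s$ the score and put $a_k=\langle s,L_k\rangle$.
\end{nt}

The function $(1+v)\ln(1+v)-v$ lies between $0$ and $v^2$ and is equivalent to $v^2/2$ at zero. Hence, by Vitali's theorem, (R1) implies
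\begin{equation}\label{Kloc}
2K(G_\theta)=\theta^2\|s\|^2+o(\theta^2).
\end{equation}
A law $G$ with finite mean $\bar x$ has $KL(G)=K(G)-(\bar x-1-\ln\bar x)$. Therefore
$$
2KL(G_\theta)=\theta^2I_0(s)+o(\theta^2),\qquad I_0(s)=\sum_{k\ge2}a_k^2 .
$$
When $I_0(s)>0$, the local BE is $e^B(T)=\lim_{\theta\to0}c_T(G_\theta)/(2KL(G_\theta))$.

We need two families of functions in $L_0^2$:
\begin{align*}
\xi_t(x)&=\frac t{1+t}-\frac12+\frac12e^{-tx}-\frac12e^{-x/t},&&t>0,\\
\nu_c(x)&=e^x\big(c^{-1}e^{-x/c}-ce^{-cx}\big),&&1<c<2 .
\end{align*}
The $\xi_t$ are the projections of the kernels of $H_P(t)-H_n(t)$, as in \cite{NV}. Let $M$ be their closed linear span, $\Pi$ the orthogonal projection onto $M$, and $N$ the closed linear span of the $\nu_c$. Put
$$
I(s)=\|\Pi s\|^2 .
$$

\begin{lem}\label{split}
$L^2_0$ is the orthogonal sum of $M$ and $N$.
\end{lem}

\begin{proof}
For $-1<w<1$ put $e_w=\sum_{k\ge1}w^{k-1}L_k$. These functions span a dense subspace of $L_0^2$, and $\langle e_w,e_{w'}\rangle=1/(1-ww')$. The generating function of the Laguerre polynomials gives
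\begin{align}
ce^{-(c-1)x}-1&=w\,e_w(x),&& c=1/(1-w),\label{gen}\\
2\xi_t&=w(1-w)(e_w-e_{1-w}),&& t=w/(1-w).\label{xi}
\end{align}
For $-\pi/3<y<\pi/6$ set
$$
w(y)=\frac12+\frac{\sqrt3}2\tan y=\frac{\sin(y+\pi/6)}{\cos y},\qquad f_y=\frac{e_{w(y)}}{\cos y}.
$$
Then $w(y)$ runs through $(-1,1)$, and
\begin{equation}\label{trig}
1-w(y)w(y')=\frac{\sqrt3\cos(y+y'+\pi/6)}{2\cos y\cos y'} .
\end{equation}
Since $\int_{\mathbb R}e^{vu}du/\cosh(\pi u/2)=2/\cos v$ for $|v|<\pi/2$, we obtain
$$
\langle f_y,f_{y'}\rangle=\int_{\mathbb R}e^{yu}e^{y'u}m(u)\,du,\qquad m(u)=\frac{e^{\pi u/6}}{\sqrt3\cosh(\pi u/2)} .
$$
By uniqueness of the two-sided Laplace transform, the functions $e^{yu}$ span a dense subspace of $L^2(m)$. So $Uf_y=e^{yu}$ extends to a unitary map $U:L_0^2\to L^2(m)$.

We have $w(-y)=1-w(y)$. By (\ref{xi}), $UM$ is therefore the closed span of $\sinh(yu)$, $|y|<\pi/6$. If an odd function $\sigma$ is orthogonal to $UM$, then $\sigma m$ is even by Laplace uniqueness. This means $\sigma(u)(m(u)+m(-u))=0$, so $\sigma=0$. Thus $UM$ is the space of all odd functions in $L^2(m)$.

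Now put $y=v-\pi/6$ in (\ref{gen}). This gives
\begin{equation}\label{kc}
U\big(ce^{-(c-1)x}-1\big)=\sin v\; e^{(v-\pi/6)u},\qquad c=\frac{\sin(\pi/3+v)}{\sin(\pi/3-v)} .
\end{equation}
Replacing $v$ by $-v$ replaces $c$ by $1/c$, and $1<c<2$ corresponds to $0<v<\pi/6$. Hence $U\nu_c=-2\sin v\,e^{-\pi u/6}\cosh(vu)$. So $\sigma\perp UN$ if and only if $\int\sigma(u)\cosh(vu)\,du/\cosh(\pi u/2)=0$ for all such $v$. By Laplace uniqueness again, this holds exactly when $\sigma$ is odd. Therefore $N^\perp=M$.
\end{proof}

\begin{lem}\label{lin}
For a finite sum $\zeta=\sum\alpha_j\xi_{t_j}$ put $Z(Q)=\sum\alpha_j(H_P(t_j)-H_Q(t_j))$. Then
\begin{gather}
Z(Q)=2\int\zeta\,dQ-\sum\alpha_j\,(Q-P)^{\otimes2}\{(x,y):x<t_jy\},\label{Z}\\
|Z(Q)|\le2\|\zeta\|\sqrt{2K(Q)}+3K(Q)\sum|\alpha_j| .\label{Zb}
\end{gather}
\end{lem}

\begin{proof}
Expanding $(P+(Q-P))^{\otimes2}$ gives (\ref{Z}). Let $b=\sum|\alpha_j|$, so that $|\zeta|\le b$. By Pinsker's inequality the last sum in (\ref{Z}) is at most $2bK(Q)$ in modulus. Bernstein's bound reads
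$$
\ln\int e^{\pm\tau\zeta}dP\le\frac{\tau^2\|\zeta\|^2}{2(1-b\tau/3)},\qquad0<\tau<3/b .
$$
Inserting it in (\ref{ent}) and optimizing over $\tau$, we get $|\int\zeta\,dQ|\le\|\zeta\|\sqrt{2K(Q)}+bK(Q)/3$.
\end{proof}

\begin{theorem}\label{local}
For every family in $\cal G$,
$$
c_S(G_\theta)=2J(G_\theta)=\theta^2I(s)+o(\theta^2),\qquad\theta\to0 .
$$
Hence, if $I_0(s)>0$, then $e^B(S)=I(s)/I_0(s)$, and no sequence of ratio type satisfying a) and b) has a larger local BE. The inequality $c_S(G_\theta)\ge\theta^2I(s)+o(\theta^2)$ requires only (R1).
\end{theorem}

\begin{proof}
{\it Lower bound.} By (\ref{Kloc}), $J(G_\theta)=O(\theta^2)$. Let $Q_\theta$ attain this infimum. By (\ref{Z}) and (R1), $Z(Q_\theta)=Z(G_\theta)=2\theta\langle\zeta,s\rangle+o(\theta)$. Applying (\ref{Zb}) to $Q_\theta$ gives
$$
\liminf_{\theta\to0}\theta^{-1}\sqrt{2J(G_\theta)}\ge|\langle\zeta,s\rangle|/\|\zeta\| .
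$$
The supremum of the right side over $\zeta\ne0$ is $\|\Pi s\|$.

{\it Upper bound.} Consider the sums
$$
\nu=\sum_{j=1}^r\alpha_j\nu_{c_j},\qquad1<c_1<\dots<c_r<2,\quad\alpha_r>0 .
$$
They are dense in $N$, because any finite sum can be given a new last term with a small positive coefficient. For each such $\nu$ we shall construct densities $q_\theta$ which have exactly the ratio df $H_{G_\theta}$ and satisfy (R1) with score $s+\nu$. Then (\ref{Kloc}) and Lemma \ref{split} give
$$
\limsup_{\theta\to0}2J(G_\theta)/\theta^2\le\inf_\nu\|s+\nu\|^2=\|\Pi s\|^2 .
$$

{\it Step 1: construction.} Let $(V_cg)(x)=c^{-1}g(x/c)$, and put
$$
B=\sum\alpha_jV_{c_j},\qquad\check B=\sum\alpha_jV_{1/c_j}.
$$
Let $C\ge0$ be an upper bound in (R2). Then
\begin{equation}\label{dil}
g_\theta(cx)\le c^Ce^{-(c-1)x}g_\theta(x),\qquad c\ge1 .
\end{equation}
The operators $V_c$ preserve positivity, so $|\check B^kg_\theta|\le C_1^kg_\theta$ with $C_1=2^{C+1}\sum|\alpha_j|$. For small $\theta$ we may therefore define
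$$
p_\theta=\sum_{k\ge0}(-\theta\check B)^kg_\theta,\qquad q_\theta=p_\theta+\theta Bp_\theta .
$$
We have $g_\theta=p_\theta+\theta\check Bp_\theta$, and $p_\theta=g_\theta(1+O(\theta))$ uniformly in $x$.

{\it Step 2: positivity.} For $j<r$, (\ref{dil}) gives
$$
g_\theta(x/c_j)\le2^Ce^{-x(1/c_j-1/c_r)}g_\theta(x/c_r).
$$
So the last term of $Bp_\theta$, which is positive, dominates the others for $x\ge x_0$, where $x_0$ does not depend on small $\theta$. Thus $Bp_\theta\ge0$ on $[x_0,\infty)$. On $(0,x_0]$ the lower bound in (R2) gives $|Bp_\theta|\le C_2p_\theta$, with $C_2$ independent of $\theta$. Hence $q_\theta>0$ for small $\theta$.

{\it Step 3: the law of the ratio.} Put $\chi(u)=\sum\alpha_jc_j^{iu}$. The Mellin transforms satisfy
$$
\widehat q_\theta=(1+\theta\chi)\widehat p_\theta,\qquad\widehat g_\theta=(1+\theta\bar\chi)\widehat p_\theta .
$$
They agree at $u=0$, so $q_\theta$ is a probability density. They have equal moduli, so by (\ref{mod}) the two ratio df's coincide.

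{\it Step 4: the score.} For $0<c<2$,
$$
\big\|e^xV_c(p_\theta-e^{-x})\big\|^2=c^{-1}\int_0^\infty(e^yp_\theta(y)-1)^2e^{-(2-c)y}dy .
$$
The integral over any bounded interval tends to zero by (R1). Its tails are uniformly small, because (R2) gives $\ell_\theta(y)\le y^C\int_1^2\ell_\theta(x)dx\le e^2y^C$ for $y\ge2$. Consequently
$$
e^x(q_\theta-g_\theta)/\theta=e^x(B-\check B)p_\theta\to e^x(B-\check B)e^{-x}=\nu\quad\mbox{in }L^2(P).
$$
So $q_\theta$ satisfies (R1) with score $s+\nu$. The claim about other sequences follows from Theorem \ref{slope}.
\end{proof}

It remains to compute $I(s)$. Define
$$
A(w)=\sum_{k\ge1}a_kw^{k-1},\qquad\Delta(w)=A(w)-A(1-w).
$$
The function $A$ belongs to the Hardy space $H^2$ of the unit disc, so it has nontangential boundary values almost everywhere. By (\ref{gen}) it can be found from a Laplace transform: $wA(w)=\int_0^\infty s(x)ce^{-cx}dx$ with $c=1/(1-w)$.

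\begin{theorem}\label{formula}
For every $s\in L_0^2$,
\begin{equation}\label{main}
I(s)=\frac1{2\pi}\int_{-\pi/3}^{\pi/3}|\Delta(e^{i\phi})|^2d\phi-\frac1{4\pi}\int_{-\sqrt3/2}^{\sqrt3/2}|\Delta(\tfrac12+i\tau)|^2d\tau .
\end{equation}
\end{theorem}

\begin{proof}
Let $\sigma=Us$ and $d(u)=\sigma(u)m(u)-\sigma(-u)m(-u)$. The projection of $\sigma$ onto the odd functions in $L^2(m)$ is $\sigma_1(u)=d(u)/(m(u)+m(-u))$, since $\sigma_1$ is odd and $(\sigma-\sigma_1)m$ is even. Using $\cosh3z/\cosh z=2\cosh2z-1$ and the evenness of $d^2$, we get
\begin{equation}\label{spec}
I(s)=\frac{\sqrt3}4\int_{\mathbb R}d(u)^2\,\frac{\cosh(\pi u/2)}{\cosh(\pi u/6)}\,du=\frac{\sqrt3}4\int_{\mathbb R}d(u)^2(2e^{\pi u/3}-1)\,du .
\end{equation}
In particular $d(u)e^{\pi|u|/6}$ is square integrable. Next,
$$
\int_{\mathbb R}d(u)e^{yu}du=\langle s,f_y-f_{-y}\rangle=\frac{\Delta(w(y))}{\cos y},\qquad|y|<\pi/6 .
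$$
By (\ref{trig}) with $y'=\bar y$, the points $w(\pm y)$ lie in the unit disc when $|{\rm Re}\,y|<\pi/6$. So the identity between the outer terms extends analytically to this strip.

Let $\Gamma_\eta$ be the image under $w$ of the line ${\rm Re}\,y=\eta$. As $w'(y)=\sqrt3/(2\cos^2y)$, Plancherel's theorem gives
$$
\int_{\mathbb R}d(u)^2e^{2\eta u}du=\frac1{\sqrt3\,\pi}\int_{\Gamma_\eta}|\Delta(w)|^2|dw|,\qquad0\le\eta<\pi/6 .
$$
This also holds for $\eta=\pi/6$. Indeed, as $\eta\uparrow\pi/6$, the Fourier transforms of $d(u)e^{\eta u}$ converge in $L^2$ to that of $d(u)e^{\pi u/6}$, and almost everywhere to the boundary values of $\Delta(w(y))/\cos y$. Finally, $\Gamma_{\pi/6}$ is the arc $\{e^{i\phi}:|\phi|<\pi/3\}$ and $\Gamma_0$ is its chord. Substitution in (\ref{spec}) proves (\ref{main}).
\end{proof}

\subsection{Efficiencies against common alternatives}

We take the four alternatives of \cite{NV} and two further standard ones. Here $\gamma$ is Euler's constant.
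\begin{enumerate}
\item[i)] Weibull: $g_\theta=(1+\theta)x^\theta e^{-x^{1+\theta}}$, $s=1+(1-x)\ln x$.
\item[ii)] Gamma: $g_\theta=x^\theta e^{-x}/\Gamma(1+\theta)$, $s=\ln x+\gamma$.
\item[iii)] Exponential mixture with negative weights, EMNW($\beta$), $\beta>1$:\\ $g_\theta=(1+\theta)e^{-x}-\theta\beta e^{-\beta x}$, $s=1-\beta e^{-(\beta-1)x}$.
\item[iv)] Verhulst: $g_\theta=(1+\theta)e^{-x}(1-e^{-x})^\theta$, $s=1+\ln(1-e^{-x})$.
\item[v)] Makeham: failure rate $1+\theta(1-e^{-x})$, $s=2-2e^{-x}-x$.
\item[vi)] Linear failure rate (LFR): failure rate $1+\theta x$, $s=x-x^2/2$.
\end{enumerate}
In each case (R2) is checked by differentiation. Condition (R1) follows by dominated convergence from $|\partial\ell_\theta/\partial\theta|\le C(1+|\ln x|)(1+x)^4$.

For i) and ii) write (\ref{main}) as $\pi I=I_1-I_2$, where
$$
I_1=\int|\Delta(e^{i\phi})|^2d\phi,\qquad I_2=\int\Big|\Delta\Big(\frac{e^{i\phi}}{2\cos\phi}\Big)\Big|^2\frac{d\phi}{4\cos^2\phi},
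$$
and all integrals in $\phi$ are over $(0,\pi/3)$. Put $l=\ln(2\sin\frac\phi2)$ and $\lambda=\ln(2\cos\phi)$. Both vanish at $\pi/3$. The classical log-sine integrals \cite{Lew} give
$$
-\int l=2\int\lambda=\kappa:=\sum_{k\ge1}\frac{\sin(k\pi/3)}{k^2}=1.01494\ldots,\quad\int l^2=\frac{7\pi^3}{108},\quad\int\lambda^2=\frac{\pi^3}{108}.
$$

For the Weibull family $A(w)=1-\gamma+\ln(1-w)$, so
$$
I_1=\int\Big(l^2+\frac{(\pi+\phi)^2}4\Big)=\frac{29\pi^3}{162},\qquad I_2=\int\frac{\phi^2}{\cos^2\phi}=\frac{\sqrt3\pi^2}9-\kappa .
$$

For the Gamma family $A(w)=w^{-1}\ln(1-w)$, so
\begin{align*}
I_1&=\int\Big((l+\phi l')^2+\big(\phi-\tfrac\pi2\big)^2\Big)=\frac{\pi^3}{27}-\frac{\sqrt3\pi^2}{18}+2\kappa,\\
I_2&=\int4(\lambda\sin\phi-\phi\cos\phi)^2=\frac{7\pi^3}{162}+\frac{\sqrt3\pi^2}{18}-2\kappa .
\end{align*}
The first value follows by parts from $(l+\phi l')^2=(\phi l^2)'-\phi^2(l''+\frac14)$. The second integrand equals $2\lambda^2+2\phi^2-4\lambda-\big((\lambda^2-\phi^2)\sin2\phi-4\lambda\phi\cos^2\phi\big)'$.

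For EMNW($\beta$) use (\ref{kc}) with $c=\beta$, that is, $\tan v=\sqrt3(\beta-1)/(\beta+1)$. Then (\ref{spec}) gives $I=\sin^2v\,(\Lambda(2v)-\Lambda(0))/\sqrt3$, where
$$
\Lambda(z)=\int_0^\infty\frac{\cosh(zu)\,du}{\cosh(\pi u/2)\cosh(\pi u/6)}=\frac2{\sin3z}\Big(\frac{2\sin2z}{\sqrt3}-\frac{3z}\pi\Big),
$$
with the values at $0$ and $\pi/3$ taken by continuity. To evaluate this integral, write the reciprocal of the denominator as $\frac23[(\cosh x-\frac12)^{-1}-(\cosh x+1)^{-1}]$ with $x=\pi u/3$, and apply
$$
\int_0^\infty\frac{\cosh(ax)\,dx}{\cosh x+\cos b}=\frac{\pi\sin ab}{\sin b\,\sin\pi a}.
$$

The Makeham score differs from that of EMNW(2) by $L_1$, which affects neither $I$ nor $I_0$. For LFR we have $s=L_1-L_2$ and $\Delta(w)=1-2w$, so (\ref{main}) is elementary. The results are collected in Table \ref{tab}. We have no closed form for the Verhulst family, and its entry is only a numerical approximation.

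\begin{table}[htbp]\centering
\caption{Local BE. The values for $W_n$ ($\mu=2$) and $D_n$ are from \cite{NV}.}\label{tab}
\medskip\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Alternative&$I(s)$&$I_0(s)$&$W_n$&$D_n$&$S_n$\\
\hline
Weibull&$\frac{29\pi^2}{162}-\frac{\sqrt3\pi}9+\frac\kappa\pi$&$\frac{\pi^2}6$&0.825&0.798&0.903\\
Gamma&$\frac{4\kappa}\pi-\frac{\sqrt3\pi}9-\frac{\pi^2}{162}$&$\frac{\pi^2}6-1$&0.915&0.875&0.972\\
EMNW(3)&$\frac{49}{30\pi}\arccos\frac17+\frac{2\sqrt3}{7\pi}-\frac{176}{315}$&$\frac{16}{45}$&0.800&0.821&0.959\\
Verhulst&--&$\frac{\pi^2}3-\frac{\pi^4}{36}$&0.927&0.886&$\approx0.98$\\
Makeham&$\frac1{\sqrt3\pi}-\frac19$&$\frac1{12}$&--&--&0.872\\
LFR&$\frac53-\frac{9\sqrt3}{4\pi}$&1&--&--&0.426\\
\hline
\end{tabular}
\end{table}

By Theorem \ref{local}, the last column cannot be improved by another choice of ratio type statistic. Against LFR, for example, the property itself loses more than half of the information.

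\section{Chi-square type statistic $R_n$}

Computing $S_n$ requires an infinite-dimensional minimization. The following statistics are elementary and lose arbitrarily little local efficiency. Fix $0<t_1<\dots<t_k<1$. The functions $\xi_{t_j}$ are linearly independent, so the matrix $\Sigma=(4\langle\xi_{t_i},\xi_{t_j}\rangle)$ is invertible. With $w_j=t_j/(1+t_j)$ and $v_j=1-w_j$, formula (\ref{xi}) gives
$$
\Sigma_{ij}=w_iv_iw_jv_j\Big(\frac1{1-w_iw_j}+\frac1{1-v_iv_j}-\frac1{1-w_iv_j}-\frac1{1-v_iw_j}\Big).
$$
Let $r(H)=(z^\top\Sigma^{-1}z)^{1/2}$, where $z_j=H_P(t_j)-H(t_j)$, and put $R_n=r(H_n)$. Denote by $\Pi_k$ the projection onto the span of $\xi_{t_1},\dots,\xi_{t_k}$.

\begin{theorem}
Under $H_0$ we have $nR_n^2\stackrel d\longrightarrow\chi^2_k$. Under (R1),
$$
c_R(G_\theta)=\theta^2\|\Pi_ks\|^2+o(\theta^2).
$$
Along nested grids whose union is dense in $(0,1)$, $\|\Pi_ks\|^2$ increases to $I(s)$ for every $s$.
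\end{theorem}

\begin{proof}
The first claim is Hoeffding's central limit theorem for a vector of $U$-statistics \cite{Hoe}. The last holds because $\xi_{1/t}=-\xi_t$ and $t\mapsto\xi_t$ is continuous in $L^2_0$.

In the notation of Lemma \ref{lin}, $r(H_Q)$ is the maximum of $Z(Q)$ over the compact set of coefficients with $\|\zeta\|=1/2$. Put $f_R(a)=\inf\{K(Q):r(H_Q)\ge a\}$. For such $\zeta$ and small $\tau>0$, the law $dQ_\tau=(1+\tau\zeta)dP$ has $Z(Q_\tau)\sim\tau/2$ and $K(Q_\tau)\sim\tau^2/8$. Together with (\ref{Zb}), this shows that $f_R(a)\sim a^2/2$ as $a\to0$.

By compactness, for small $a$ the infimum is attained and $f_R$ is left-continuous. Let $Q$ be a minimizer, and choose $\zeta$ with $\|\zeta\|=1/2$ and $Z(Q)=r(H_Q)$. Fix a small $\tau$ independent of $a$. By (\ref{Z}) and Pinsker's inequality, the derivative of $Z((1-\eps)Q+\eps Q_\tau)$ at $\eps=0$ is $\tau/2+O(a)$. This is positive for small $a$, so convexity of $K$ shows that $f_R$ is also right-continuous there.

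Let $0<\eps<a$. By (\ref{hist}), for large $n$ the event $R_n\ge a$ implies $K_n\ge f_R(a-\eps)$. On the other hand, $\P_Q(R_n\ge a)\to1$ whenever $r(H_Q)\ge a+\eps$. Hence (\ref{types}) and (\ref{stein}) give $n^{-1}\ln\P_{H_0}(R_n\ge a)\to-f_R(a)$ for small $a>0$. Finally, $b_R(G_\theta)=\theta\|\Pi_ks\|+o(\theta)$ by (\ref{Z}), and the Proposition applies. If $b_R(G_\theta)=0$, the slope is zero by monotonicity.
\end{proof}

\section{Statistic $\widetilde S_n$ based on three observations}

Let $\widetilde H_G$ be the df of $Y=X_1^2/(X_2X_3)$ under $G$. Let $\widetilde H_n$ be its $U$-empirical version, averaged over ordered triples of distinct indices. Define $\widetilde J$ and $\widetilde S_n$ by (\ref{J}) and (\ref{S}) with $\widetilde H$ in place of $H$.

The next lemma uses a classical type of argument for linear forms, cf.\ \cite{KLR}, \cite{Bel}. Identification from the joint law of two ratios goes back to Kotlarski \cite{Kot67}.

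\begin{lem}\label{three}
If $K(Q)<\infty$, $G\in\cal C$ and $\widetilde H_G=\widetilde H_Q$, then $G$ is a rescaling of $Q$.
\end{lem}

\begin{proof}
By (\ref{ent}) with $\zeta=(x+|\ln x|)/2$, both $x$ and $\ln x$ are $Q$-integrable. So $\ln Y$ is integrable, and by Fubini's theorem $\ln x$ is $G$-integrable. Rescale $G$ so that the two means of $\ln x$ agree. The assumption gives
\begin{equation}\label{fe}
\widehat G(2u)\,\widehat G(-u)^2=\widehat Q(2u)\,\widehat Q(-u)^2 .
\end{equation}
Near zero, $\psi=\ln(\widehat G/\widehat Q)$ therefore satisfies $\psi(2u)=-2\overline{\psi(u)}$ and $\psi(u)=o(u)$. Hence $|\psi(u)|=2^j|\psi(2^{-j}u)|\to0$, and $\widehat G=\widehat Q$ on some interval $[-\delta,\delta]$.

The function $\int x^zdQ$ is analytic in $0<{\rm Re}\,z<1$, continuous on the closed strip, and not identically zero. So $\widehat Q$ vanishes on no interval. By (\ref{fe}) and continuity, the equality $\widehat G=\widehat Q$ extends to $[-2\delta,2\delta]$, and by induction to the whole line.
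\end{proof}

\begin{theorem}
The test based on $\widetilde S_n$ is consistent against every nonexponential $G\in\cal C$, and $c_{\widetilde S}(G)=2KL(G)$ for all $G\in\cal C$.
\end{theorem}

\begin{proof}
By Lemma \ref{three}, $\widetilde J=KL$. The bounds (\ref{lip}) hold for $\widetilde H$ with $3$ and $3/n$ in place of $2$ and $1/n$. So Lemma \ref{lln} and the upper bound in Theorem \ref{LD} carry over, with only the constant in (\ref{hist}) changed. For the lower bound apply (\ref{stein}) to Gamma laws of mean one, on which $K=KL$ takes every positive value. The slope now follows as in Theorem \ref{slope}. Finally, $\widetilde S_n\to KL(G)$, which vanishes only under $H_0$. This gives consistency.
\end{proof}

\section{Conditions of local asymptotic optimality}

We return to pairs and describe the domain of local asymptotic optimality (LAO), that is, the alternatives for which $e^B=1$. Consider a family in $\cal G$ with $s_0=s-a_1L_1\ne0$.

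\begin{theorem}
The sequence $S_n$ is locally optimal if and only if
\begin{equation}\label{lao}
\int_0^\infty s_0(x)\,ce^{-cx}dx=\int_0^\infty s_0(x)\,c^{-1}e^{-x/c}dx,\qquad1<c<2 .
\end{equation}
If (\ref{lao}) fails, no sequence of ratio type satisfying a) and b) is locally optimal.
\end{theorem}

\begin{proof}
By (\ref{xi}), $L_1\perp M$. So Theorem \ref{local} gives $e^B(S)=\|\Pi s_0\|^2/\|s_0\|^2$. This equals one exactly when $s_0\in M=N^\perp$, which is (\ref{lao}). The last claim follows from Theorem \ref{slope}.
\end{proof}

For comparison, the local efficiencies found in \cite{NV} can be written as
$$
e^B(W)=\frac{\langle\Pi s,\phi_\mu\rangle^2}{\|\phi_\mu\|^2I_0(s)},\qquad e^B(D)=\frac{\max_t\langle\Pi s,\xi_t\rangle^2}{\max_t\|\xi_t\|^2\,I_0(s)},
$$
where $\phi_\mu=\int_0^\infty\xi_t\,\mu e^{-\mu t}dt\in M$. By the Cauchy--Schwarz inequality, $S_n$ is strictly more efficient than $W_n$ unless $\Pi s$ is a multiple of $\phi_\mu$. It is strictly more efficient than $D_n$ unless $\Pi s$ is a multiple of a $\xi_t$ of maximal norm. The LAO domain of $S_n$ corresponds to the whole infinite-dimensional space $M$, which contains all these directions.

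\section{Conclusion}

The best exact slope available from the law of $X_1/X_2$ is $2J(G)$. The statistic $S_n$ attains it against all continuous alternatives, and its local form is given by (\ref{main}). Part of the efficiency missed by $W_n$ and $D_n$ can thus be recovered, and the statistics $R_n$ do almost as well with standard chi-square critical values. The remaining loss belongs to the property itself and is removed by a third observation. All these comparisons are asymptotic. We have not studied finite-sample powers or the null limiting distributions of $S_n$ and $\widetilde S_n$.

\begin{thebibliography}{99}

\bibitem{Bah} R. R. Bahadur, {\it Some Limit Theorems in Statistics}, SIAM, 1971.

\bibitem{Bel} D. Belomestny, Constraints on distributions imposed by properties of linear forms, {\it ESAIM Probab. Stat.} 7 (2003), 313--328.

\bibitem{BKRW} P. J. Bickel, C. A. J. Klaassen, Y. Ritov, J. A. Wellner, {\it Efficient and Adaptive Estimation for Semiparametric Models}, Johns Hopkins Univ. Press, 1993.

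\bibitem{Cas} D. P. L. Castrigiano, Spectral representations of the Wiener--Hopf operator for the sinc kernel and some related operators, arXiv:2002.09235.

\bibitem{CMO} M. Cupari\'c, B. Milo\v sevi\'c, M. Obradovi\'c, New consistent exponentiality tests based on $V$-empirical Laplace transforms with comparison of efficiencies, arXiv:1904.00840.

\bibitem{DS} R. Degenne, G. Serr\'e, The optimal rates of sequential testing and bandit identification, arXiv:2612.05673.

\bibitem{DZ} A. Dembo, O. Zeitouni, {\it Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{Hoe} W. Hoeffding, A class of statistics with asymptotically normal distribution, {\it Ann. Math. Statist.} 19 (1948), 293--325.

\bibitem{KLR} A. M. Kagan, Yu. V. Linnik, C. R. Rao, {\it Characterization Problems in Mathematical Statistics}, Wiley, 1973.

\bibitem{Kot62} I. Kotlarski, On pairs of independent random variables whose quotients follow some known distribution, {\it Colloq. Math.} 9 (1962), 151--162.

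\bibitem{Kot67} I. Kotlarski, On characterizing the gamma and the normal distribution, {\it Pacific J. Math.} 20 (1967), 69--76.

\bibitem{Lew} L. Lewin, {\it Polylogarithms and Associated Functions}, North-Holland, 1981.

\bibitem{Nik} Ya. Yu. Nikitin, {\it Asymptotic Efficiency of Nonparametric Tests}, Cambridge Univ. Press, 1995.

\bibitem{Survey} Ya. Yu. Nikitin, Tests based on characterizations, and their efficiencies: a survey, arXiv:1707.01522.

\bibitem{NV} Ya. Yu. Nikitin, K. Yu. Volkova, Efficiency of exponentiality tests based on a special property of exponential distribution, arXiv:1603.02245.

\bibitem{NA} H. A. Noughabi, N. R. Arghami, Testing exponentiality based on characterizations of the exponential distribution, {\it J. Stat. Comput. Simul.} 81 (2011), 1641--1651.

\bibitem{Tus} G. Tusn\'ady, On asymptotically optimal tests, {\it Ann. Statist.} 5 (1977), 385--393.

\bibitem{ZG} O. Zeitouni, M. Gutman, On universal hypotheses testing via large deviations, {\it IEEE Trans. Inform. Theory} 37 (1991), 285--290.

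\end{thebibliography}

\end{document}
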